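# Exact Lipschitz criteria for two-level value functions under quadratic growth, with applications to bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the two-level value function of an optimistic bilevel program is locally Lipschitzian. The lower-level problem has $C^2$ data, satisfies the Mangasarian–Fromovitz condition, and has a locally inner semicontinuous solution map. It is assumed to grow quadratically, with a constant that may depend arbitrarily on the parameter, outside a thin set of parameters. It may be nonconvex and may have nonunique solutions and multipliers. We prove that three properties are equivalent: Lipschitz continuity of the two-level value function for every $C^1$ upper-level objective with inner semicontinuous optimal selection, the Lipschitz-like property of the lower-level solution map, and the existence of uniformly bounded solutions to auxiliary quadratic problems built from the data. These problems also give the exact Lipschitz modulus of the solution map. If the growth is uniform, the criterion reduces to a first-order inequality for approximate Lagrange multipliers. For $C^2$ data, the sufficient conditions of Dempe, Mordukhovich and Zemkoho under inner semicontinuity are special cases. For convex lower-level problems with uniform growth and constant rank conditions, we also extend their M-type subdifferential estimate and their M-stationarity theorem to nonunique solutions and multipliers.

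**Keywords.** Bilevel programming, Two-level value function, Lipschitz-like property, Quadratic growth, Sensitivity analysis, Optimality conditions

**AMS subject classifications.** 90C31, 90C26, 90C46, 49J53

## 1. Introduction

This paper concerns bilevel programs whose follower solves

$$\min_y\{f(x,y)\mid y\in K(x)\},\qquad K(x):=\{y\in\mathbb R^m\mid g(x,y)\le0\},\tag{1.1}$$

for a given $x\in\mathbb R^n$. The functions $f$ and $g=(g_1,\dots,g_p)$ are of class $C^2$. We write $\varphi(x)$ for the optimal value of (1.1) and $S(x)$ for its set of global solutions. Given an upper-level objective $F$ of class $C^1$, the *two-level value function* and its solution map are

$$\varphi_o(x):=\inf\{F(x,y)\mid y\in S(x)\},\qquad S_o(x):=\{y\in S(x)\mid F(x,y)=\varphi_o(x)\}.$$

With $G$ of class $C^1$, the *original optimistic* bilevel program is

$$(\mathrm P_o)\qquad\min\{\varphi_o(x)\mid x\in X\},\qquad X:=\{x\mid G(x)\le0\}.$$

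Dempe, Mordukhovich and Zemkoho [8] based their optimality conditions for $(\mathrm P_o)$ on the local Lipschitz continuity of $\varphi_o$. They gave sufficient conditions for this property through the KKT system of (1.1) [8, Theorem 5.2] and through the function $\varphi$ [8, Theorem 5.9]. Both sets of conditions are restrictive, as Proposition 4.5 below shows. The first, in its main form, forces linear independence of the active gradients and uniqueness of the lower-level solution. The second forces linear growth of $f$ away from $S(x)$, and it requires all multipliers to give the same $x$-gradient of the Lagrangian. Nonsmooth data were later treated in [9], and value functions of programs with complementarity constraints in [14].

Several other sufficient conditions are known. Mehlitz and Minchenko [20] derive the Lipschitz-like property of $S$ from a linear error bound for the value function reformulation. Under a uniform gradient-type error bound, $S$ and $\varphi_o$ are Lipschitzian when the lower level is unconstrained [6, 7] or has a *fixed* convex feasible set [30, Proposition 3.2]. Moving feasible sets are harder. Robinson [25] showed that even a strongly convex problem satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) can have a non-Lipschitzian solution. The usual remedy is the constant rank constraint qualification (CRCQ), which Liu [17] and Ralph and Dempe [22] combine with a strong second-order condition that makes the solution locally unique. Sufficient conditions for variational systems under nondegeneracy assumptions appear in [2, 13].

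Exact results are available when the parameter includes a linear perturbation of the objective; see, e.g., [3, 5, 16]. In a bilevel program, however, the dependence on $x$ is prescribed. For nonisolated solutions, Shapiro [29] obtained upper Lipschitz continuity at a single parameter. Finally, the Aubin criterion [10] characterizes the Lipschitz-like property of any closed map through its graphical derivatives, but those of $S$ are not given by the data.

Our aim is a condition on the derivatives of $f$ and $g$ that is both *necessary and sufficient*. We use the auxiliary linear and quadratic problems of classical sensitivity analysis [1, 4, 28] and prove the following.

- Assume MFCQ, inner semicontinuity of $S$ near the reference point, and quadratic growth for each parameter outside a thin set. Then $\varphi_o$ is Lipschitzian for all $F$ with inner semicontinuous $S_o$ exactly when the auxiliary quadratic problems have uniformly bounded solutions. The best bound is the Lipschitz modulus of $S$ (Theorem 4.1). The growth assumption is automatic for linear and quadratic lower-level problems with arbitrary $C^2$ coefficients.
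- If the growth is uniform, the same holds with the auxiliary *linear* problems (Theorem 4.2). The criterion then involves only first derivatives, and CRCQ is one way to satisfy it.

Neither theorem requires convexity or uniqueness. To our knowledge, neither characterization was known for nonisolated solutions. Both criteria involve points near the reference point, and Example 4.7 shows that this is unavoidable. Unlike the value function approach of [8], we need $C^2$ lower-level data. We do not treat the subdifferential estimates of [8] for non-Lipschitzian $\varphi_o$.

Necessity of the criteria for the Lipschitz-like property follows from classical expansions. The difficulty is sufficiency, because solutions of nonconvex problems can move like the square root of the perturbation [12]. We show that, where the multipliers give different marginal costs, such a motion must release an active constraint. This permits an induction on the number of active constraints. A countability argument along lines removes the need for uniform growth.

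Section 2 fixes the notation and hypotheses. Section 3 analyzes the map $S$. Section 4 contains the main theorems, the comparison with [8], and M-type subdifferential estimates. Section 5 gives necessary optimality conditions for $(\mathrm P_o)$.

## 2. Background material

Norms are Euclidean, $\mathbb B(y,r)$ is a closed ball, and $\operatorname{dist}(y,\emptyset)=\infty$. We write $z=(x,y)$ and fix $\bar z=(\bar x,\bar y)\in\operatorname{gph}S$. The symbols $\widehat\partial$, $\partial$ and $N_\Omega$ denote the regular subdifferential, the limiting subdifferential and the limiting normal cone [21].

The map $S$ is *inner semicontinuous* at $(x,y)\in\operatorname{gph}S$ if $\operatorname{dist}(y,S(x'))\to0$ as $x'\to x$. It is *Lipschitz-like* around $\bar z$ if, for some $\kappa\ge0$,

$$\operatorname{dist}(y,S(x'))\le\kappa\|x-x'\|\quad\text{for all }x,x'\text{ near }\bar x\text{ and all }y\in S(x)\text{ near }\bar y.\tag{2.1}$$

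The infimum of such $\kappa$ is denoted by $\operatorname{lip}S(\bar z)$.

Put $L(z,u):=f(z)+u^\top g(z)$ and $\mathcal L:=\nabla_yL$. Gradients $\nabla$ and Hessians $\nabla^2$ without subscripts are taken in $z$. For a feasible point $z$, let

$$I(z):=\{i\mid g_i(z)=0\},\qquad\Lambda(z):=\{u\ge0\mid\nabla_yL(z,u)=0,\ \operatorname{supp}u\subset I(z)\}.$$

We call $E\subset\mathbb R^n$ *thin* if it is a countable union of sets of finite $(n-1)$-dimensional Hausdorff measure. Countable unions of smooth hypersurfaces are thin, and for $n=1$ thin means countable. By Eilenberg's inequality [11, 2.10.25], almost every line with a given direction meets a thin set in at most countably many points.

Given a neighborhood $V$ of $\bar y$, *quadratic growth* at $x$ with constant $c>0$ means that

$$f(x,y)-\varphi(x)\ge c\operatorname{dist}(y,S(x))^2\quad\text{for all }y\in K(x)\cap V.\tag{2.2}$$

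We use the following hypotheses.

**(H1)** MFCQ holds at $\bar z$: if $\beta\ge0$, $\operatorname{supp}\beta\subset I(\bar z)$ and $\nabla_yg(\bar z)^\top\beta=0$, then $\beta=0$.

**(H2)** $S$ is inner semicontinuous at all points of its graph near $\bar z$.

**(H3)** There are a neighborhood $U\times V$ of $\bar z$ and a thin set $E$ such that (2.2) holds at each $x\in U\setminus E$ with some $c=c(x)>0$.

**(H4)** $S$ is inner semicontinuous at $\bar z$, and (2.2) holds on some $V$, with one constant $c$, at all $x$ near $\bar x$.

Hypothesis (H2) is necessary for (2.1). We always take $\bar x\in E$.

LEMMA 2.1 (basic consequences of MFCQ). *Let* (H1) *hold, and let $S$ be inner semicontinuous at $\bar z$. There is $C>0$ such that the following hold for all sufficiently small open balls $U$ and $V$ centered at $\bar x$ and $\bar y$, where $\Gamma:=\operatorname{gph}S\cap(U\times V)$.*

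(i) *$\operatorname{dist}(y,K(x))\le C\|g(x,y)_+\|$ on $U\times V$.*

(ii) *$\emptyset\ne\Lambda(z)\subset\mathbb B(0,C)$ for all $z\in\Gamma$.*

(iii) *$\varphi$ is Lipschitzian on $U$, and $\Gamma$ is closed relative to $U\times V$.*

(iv) *Under* (H4), *$S$ is inner semicontinuous at every point of $\Gamma$.*

*Proof.* Assertion (i) is Robinson's stability theorem [23]. MFCQ persists at nearby feasible points, so multipliers exist on $\Gamma$. Normalizing an unbounded sequence of multipliers at points tending to $\bar z$ would contradict (H1). This gives (ii).

For $x,x'$ near $\bar x$, choose $y\in S(x)$ near $\bar y$. By (i), there is $y'\in K(x')$ with $\|y'-y\|\le C_1\|x'-x\|$. Hence $\varphi(x')\le f(x',y')\le\varphi(x)+C_2\|x'-x\|$, with $C_1$ and $C_2$ independent of the points. This gives (iii), since $\Gamma$ is described by $g\le0$ and $f=\varphi$.

Finally, for $(x,y)\in\Gamma$ and $x'\to x$, the same choice of $y'$ gives $c\operatorname{dist}(y',S(x'))^2\le f(x',y')-\varphi(x')=O(\|x'-x\|)$. This proves (iv). $\square$

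From now on, $U$ and $V$ are as in Lemma 2.1 and small enough for the hypotheses in force. We fix $B$ such that $\|\nabla^2L(z,u)\|\le B$ for $z\in U\times V$ and $\|u\|\le C$.

For $u\in\Lambda(z)$, let $\nu:=\operatorname{supp}u$, $\theta:=I(z)\setminus\nu$ and $\eta:=\{1,\dots,p\}\setminus I(z)$. As in [8], a pair $(\beta,\gamma)\in\mathbb R^p\times\mathbb R^m$ is of *M-type* at $(z,u)$ if

$$\beta_\eta=0,\qquad\nabla_yg_\nu(z)\gamma=0,\qquad\big(\beta_i>0\wedge\nabla_yg_i(z)\gamma>0\big)\ \vee\ \beta_i\nabla_yg_i(z)\gamma=0\quad(i\in\theta).\tag{2.3}$$

## 3. Sensitivity analysis of lower-level solution maps

Throughout this section, (H1) holds and $S$ is inner semicontinuous at $\bar z$.

### 3.1. Auxiliary problems

For $z\in\Gamma$ and $d\in\mathbb R^n$, consider the linear program

$$\min_v\{\nabla f(z)(d,v)\mid\nabla g_i(z)(d,v)\le0,\ i\in I(z)\}\tag{3.1}$$

and its dual

$$a(z,d):=\max\{\nabla_xL(z,u)d\mid u\in\Lambda(z)\}.$$

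Since $\Lambda(z)$ is nonempty and compact, both problems are solvable and have the same value. Denote their solution sets by $\Sigma(z,d)$ and $\Lambda(z,d)$, respectively. The auxiliary quadratic problem and its solution set, which is closed and may be empty, are given by

$$q(z,d,v):=\max_{u\in\Lambda(z,d)}\nabla^2L(z,u)[(d,v)]^2,\qquad Q(z,d):=\operatorname*{argmin}_{v\in\Sigma(z,d)}q(z,d,v).$$

Our criteria use the quantities

$$\sigma_1(z):=\sup_{\|d\|=1}\operatorname{dist}(0,\Sigma(z,d)),\qquad\sigma_2(z):=\sup_{\|d\|=1}\operatorname{dist}(0,Q(z,d)).\tag{3.2}$$

Clearly $\sigma_1\le\sigma_2$. We also need the *width* $w(z,d):=a(z,d)+a(z,-d)\ge0$. It vanishes exactly when $\nabla_xL(z,u)d$ is the same for all $u\in\Lambda(z)$.

LEMMA 3.1 (dual description of $\sigma_1$). *For $z\in\Gamma$ and $\kappa\ge0$, we have $\sigma_1(z)\le\kappa$ if and only if*

$$\operatorname{dist}\big(\nabla_xL(z,\beta),\nabla_xL(z,\Lambda(z))\big)\le\kappa\|\nabla_yL(z,\beta)\|\quad\text{for all }\beta\ge0\text{ with }\operatorname{supp}\beta\subset I(z).\tag{3.3}$$

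*Proof.* Let $\beta$ range over the cone in (3.3). The minimax theorem gives

$$\min_{\|v\|\le\kappa}\sup_\beta\nabla L(z,\beta)(d,v)=\sup_\beta\big\{\nabla_xL(z,\beta)d-\kappa\|\nabla_yL(z,\beta)\|\big\}.$$

The left side is the value of (3.1) with the extra constraint $\|v\|\le\kappa$. Thus $\sigma_1(z)\le\kappa$ if and only if

$$\nabla_xL(z,\beta)d\le a(z,d)+\kappa\|\nabla_yL(z,\beta)\|\quad\text{for all such }\beta\text{ and all }\|d\|=1.\tag{3.4}$$

This is (3.3), because $a(z,\cdot)$ is the support function of the compact convex set $\nabla_xL(z,\Lambda(z))$. $\square$

The next lemma is classical in substance [1, 4, 28]. We include the proof to show that it needs no uniqueness.

LEMMA 3.2 (second-order expansions). *Let $z=(x,y)\in\Gamma$ and $d\in\mathbb R^n$.*

(i) *For every $v\in\Sigma(z,d)$ and small $\tau>0$, there is $y_\tau\in K(x+\tau d)$ with $y_\tau=y+\tau v+O(\tau^2)$ and*

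$$f(x+\tau d,y_\tau)=\varphi(x)+\tau a(z,d)+\tfrac12\tau^2q(z,d,v)+o(\tau^2).\tag{3.5}$$

(ii) *If $\tau_j\downarrow0$, $y_j\in S(x+\tau_jd)$ and $(y_j-y)/\tau_j\to v$, then $v\in Q(z,d)$ and*

$$\varphi(x+\tau_jd)=\varphi(x)+\tau_ja(z,d)+\tfrac12\tau_j^2\min_{\Sigma(z,d)}q(z,d,\cdot)+o(\tau_j^2).\tag{3.6}$$

*Proof.* (i) Put $\xi:=(d,v)$ and $J:=\{i\in I(z)\mid\nabla g_i(z)\xi=0\}$. Consider the linear program

$$\min_s\{\nabla_yf(z)s+\nabla^2f(z)[\xi]^2\mid\nabla_yg_i(z)s+\nabla^2g_i(z)[\xi]^2\le0,\ i\in J\}.$$

Its dual feasible set is $\{u\in\Lambda(z)\mid\operatorname{supp}u\subset J\}$, which equals $\Lambda(z,d)$ by complementary slackness. Hence it has a solution $s$, with value $q(z,d,v)$. At the parameter $x+\tau d$, the point $y+\tau v+\frac12\tau^2s$ satisfies (3.5) and violates the constraints by $o(\tau^2)$. Lemma 2.1(i) corrects it to a feasible point at distance $o(\tau^2)$.

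(ii) The vector $v$ is feasible for (3.1), and $\varphi(x+\tau_jd)=\varphi(x)+\tau_j\nabla f(z)(d,v)+o(\tau_j)$. By (i), $\nabla f(z)(d,v)\le a(z,d)$, so $v\in\Sigma(z,d)$. Choose $u\in\Lambda(z,d)$ attaining $q(z,d,v)$. Since $\nabla_yL(z,u)=0$,

$$\varphi(x+\tau_jd)\ge L(x+\tau_jd,y_j,u)=\varphi(x)+\tau_ja(z,d)+\tfrac12\tau_j^2q(z,d,v)+o(\tau_j^2).$$

Comparison with (3.5) for an arbitrary element of $\Sigma(z,d)$ proves both claims. $\square$

### 3.2. Estimates along a line

We begin with an identity in which the second-order terms cancel.

LEMMA 3.3 (trapezoid formula). *Let $z_j\to z$ in $\Gamma$, and let $u_j\in\Lambda(z_j)$ converge to $u$. Then $u\in\Lambda(z)$ and*

$$\varphi(x_j)-\varphi(x)=\tfrac12\big[\nabla_xL(z,u)+\nabla_xL(z_j,u_j)\big](x_j-x)+o(\|z_j-z\|^2).\tag{3.7}$$

*Proof.* For large $j$, we have $\operatorname{supp}u\subset\operatorname{supp}u_j\subset I(z_j)\subset I(z)$. Hence $u\in\Lambda(z)$, and

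$$\varphi(x_j)-\varphi(x)=L(z_j,u)-L(z,u)=L(z_j,u_j)-L(z,u_j).$$

Expand the first difference about $z$ and the second about $z_j$. Up to $o(\|z_j-z\|^2)$, they equal

$$\nabla_xL(z,u)(x_j-x)+\tfrac12\nabla^2L(z,u)[z_j-z]^2$$

and

$$\nabla_xL(z_j,u_j)(x_j-x)-\tfrac12\nabla^2L(z,u)[z_j-z]^2,$$

respectively. Averaging gives (3.7). $\square$

LEMMA 3.4 (quadratic growth along a sequence). *Let $z\in\Gamma$, $d\in\mathbb R^n$ and $\tau_j\downarrow0$. Suppose that (2.2) holds with the same $c$ at all $x_j:=x+\tau_jd$, and put $\rho_j:=\operatorname{dist}(y,S(x_j))$.*

(i) *We have $\rho_j=O(\sqrt{\tau_j})$.*

(ii) *If $\|d\|=1$, $w(z,d)=0$ and $\sigma_1(z)\le\kappa<\infty$, then $\limsup_j\rho_j/\tau_j\le(1+\kappa)(2+B/c)$.*

(iii) *If $\rho_j=O(\tau_j)$, then $\operatorname{dist}(0,Q(z,d))\le\liminf_j\rho_j/\tau_j$. Moreover, for all $v\in\Sigma(z,d)$,*

$$\operatorname{dist}(v,Q(z,d))^2\le\limsup_j\frac{\operatorname{dist}(y+\tau_jv,S(x_j))^2}{\tau_j^2}\le\frac1{2c}\Big(q(z,d,v)-\min_{\Sigma(z,d)}q(z,d,\cdot)\Big).\tag{3.8}$$

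*Proof.* For $v\in\Sigma(z,d)$, take $y_\tau$ from Lemma 3.2(i). For large $j$, quadratic growth gives

$$c\operatorname{dist}(y_{\tau_j},S(x_j))^2\le f(x_j,y_{\tau_j})-\varphi(x_j).\tag{3.9}$$

The right side is $O(\tau_j)$ because $\varphi$ is Lipschitzian. This proves (i).

(ii) Put $k:=1+\kappa$, $a:=a(z,d)$ and $\delta_j:=\tau_j+\rho_j$. Let $y_j$ be a point of $S(x_j)$ nearest to $y$. Then $z_j:=(x_j,y_j)\in\Gamma$ for large $j$, and $\|z_j-z\|\le\delta_j\to0$. Choose $u_j\in\Lambda(z_j)$. Pass to a subsequence that realizes the upper limit and along which $u_j\to u$ and $k\tau_j/\delta_j\to s$.

We have $\operatorname{supp}u_j\subset I(z)$ and $\|\nabla L(z,u_j)-\nabla L(z_j,u_j)\|\le B\delta_j$. In particular, $\|\nabla_yL(z,u_j)\|\le B\delta_j$. Apply (3.4) in the direction $-d$, and use $a(z,-d)=-a$. This gives $\nabla_xL(z,u_j)d\ge a-\kappa B\delta_j$, and therefore $\nabla_xL(z_j,u_j)d\ge a-kB\delta_j$. Also $\nabla_xL(z,u)d=a$, since $w(z,d)=0$. By (3.7),

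$$\varphi(x_j)\ge\varphi(x)+\tau_ja-\tfrac12kB\tau_j\delta_j+o(\delta_j^2).$$

Now choose $v\in\Sigma(z,d)$ with $\|v\|\le\kappa$, so that $q(z,d,v)\le Bk^2$. By (3.5) and (3.9),

$$c\operatorname{dist}(y_{\tau_j},S(x_j))^2\le\tfrac12Bk^2\tau_j^2+\tfrac12Bk\tau_j\delta_j+o(\delta_j^2).$$

The distance on the left is at least $\delta_j-k\tau_j+o(\tau_j)$. If $s<1$, division by $\delta_j^2$ yields

$$c(1-s)^2\le\tfrac12B(s^2+s)\le Bs.$$

Hence $1-2s\le(B/c)s$, that is, $s\ge(2+B/c)^{-1}$. This bound also holds if $s\ge1$, and it proves (ii).

(iii) The quotients $(y_j-y)/\tau_j$, formed with nearest points $y_j$, are bounded. By Lemma 3.2(ii), their cluster points lie in $Q(z,d)$, which proves the first claim. Every subsequence has a further subsequence satisfying (3.6), so (3.6) holds along the whole sequence. Together with (3.5) and (3.9), it gives the second inequality in (3.8). For the first, apply Lemma 3.2(ii) to points of $S(x_j)$ nearest to $y+\tau_jv$. $\square$

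Points of positive width are handled by the next lemma.

LEMMA 3.5 (release of an active constraint). *Let $z\in\Gamma$, $\|d\|=1$ and $w(z,d)>0$, and let $\kappa,\mu\ge0$. There is $\varepsilon>0$ such that $I(z')\subsetneq I(z)$ for every $z'=(x+\tau d,y')\in\Gamma$ with*

$$0<\tau\le\varepsilon,\qquad\|y'-y\|\le\mu\sqrt\tau,\qquad\sigma_1(z')\le\kappa.$$

*Proof.* The inclusion $I(z')\subset I(z)$ holds for small $\varepsilon$. If the lemma fails, there are such points $z_j=(x_j,y_j)$ with $\tau_j\downarrow0$ and $I(z_j)=I(z)$. Choose $u_j^\pm\in\Lambda(z_j,\pm d)$, and pass to a subsequence along which both sequences converge. Since $\|z_j-z\|^2=O(\tau_j)$, formula (3.7) gives

$$\frac{\varphi(x_j)-\varphi(x)}{\tau_j}=\nabla_xL(z_j,u_j^\pm)d+o(1)$$

for both signs. Subtracting shows that $w(z_j,d)\to0$.

Now take $\beta^\pm\in\Lambda(z,\pm d)$. These vectors are supported on $I(z_j)=I(z)$, so (3.4) at $z_j$ gives

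$$\pm\nabla_xL(z_j,\beta^\pm)d\le a(z_j,\pm d)+\kappa\|\nabla_yL(z_j,\beta^\pm)\|.$$

Add the two inequalities and let $j\to\infty$. We obtain $w(z,d)\le0$, a contradiction. $\square$

### 3.3. The Lipschitz-like property

For $z\in\Gamma$, define

$$D(z;d):=\liminf_{t\downarrow0}\frac{\operatorname{dist}(y,S(x+td))}{t}.$$

We use Zygmund's lemma on Dini derivatives [27]: if $H$ is continuous on $[\tau_0,\tau_1]$ and its lower right Dini derivative is at most $\kappa$ outside a countable set, then $H(\tau_1)-H(\tau_0)\le\kappa(\tau_1-\tau_0)$. Indeed, otherwise $H(\tau)-\kappa'\tau$ is larger at $\tau_1$ than at $\tau_0$ for some $\kappa'>\kappa$. The last points at which it takes its intermediate values then form an uncountable set on which the Dini derivative of $H$ is at least $\kappa'$.

LEMMA 3.6 (propagation along a segment). *Assume* (H2). *Let $x(\tau):=x+\tau d\in U$ for $\tau\in[\tau_0,\tau_1]$, let $\kappa\ge0$, and put $h(\tau):=\operatorname{dist}(y,S(x(\tau)))$ for a fixed $y$. Let $R$ be a continuous function with*

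$$\mathbb B(y,R(\tau))\subset V\quad\text{and}\quad h(\tau_0)+\kappa(\tau-\tau_0)<R(\tau)\qquad\text{on }[\tau_0,\tau_1].$$

*Suppose that, for all but countably many $\tau$, every $y'\in S(x(\tau))$ with $\|y'-y\|<R(\tau)$ satisfies $D((x(\tau),y');d)\le\kappa$. Then $h(\tau)\le h(\tau_0)+\kappa(\tau-\tau_0)$ on $[\tau_0,\tau_1]$.*

*Proof.* The function $H:=\min\{h,R\}$ is lower semicontinuous because $\Gamma$ is relatively closed. It is upper semicontinuous by (H2), applied at a nearest point whenever $h(\tau)<R(\tau)$.

Let $\tau^*$ be the first point at which $H=R$, or $\tau^*:=\tau_1$ if there is none. For $\tau<\tau^*$ and a point $y'\in S(x(\tau))$ nearest to $y$, we have

$$H(\tau+t)\le H(\tau)+\operatorname{dist}(y',S(x(\tau+t))).$$

Zygmund's lemma therefore gives $H(\tau)\le h(\tau_0)+\kappa(\tau-\tau_0)<R(\tau)$ on $[\tau_0,\tau^*]$. Hence $H$ never meets $R$, and $H=h$ on the whole interval. $\square$

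THEOREM 3.7 (sufficient condition for the Lipschitz-like property). *Assume* (H1)–(H3), *and let $0\le\kappa<\infty$. Suppose that, for all $z\in\Gamma$ with $x\notin E$ and all $\|d\|=1$,*

$$\sigma_1(z)\le\kappa,\qquad\text{and}\qquad\operatorname{dist}(0,Q(z,d))\le\kappa\ \text{ whenever }w(z,d)=0.$$

*Then $\operatorname{lip}S(\bar z)\le\kappa$.*

*Proof.* **Step 1: regular points of a line.** Fix a line $\ell$ with unit direction $d$ that meets $E$ in a countable set. Call $x\in(\ell\cap U)\setminus E$ *regular* if there are $c>0$ and $\tau_j\downarrow0$ such that (2.2) holds with constant $c$ at all $x+\tau_jd$.

Let $A_k$ be the set of points of $\ell\cap U$ at which (2.2) holds with $c=1/k$. These sets cover $(\ell\cap U)\setminus E$. Each $A_k$, like any subset of a line, has at most countably many points isolated from the side of $d$. Thus all but countably many points of $\ell\cap U$ are regular.

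**Step 2: induction on the active set.** We claim that

$$D(z;d)\le\kappa\quad\text{for all }z=(x,y)\in\Gamma\text{ with }x\in\ell\text{ regular}.\tag{3.10}$$

Fix such a point $z$, and assume (3.10) for all such points with fewer active constraints. This assumption is vacuous if $I(z)=\emptyset$. Take $\tau_j$ from the definition of regularity, and put $h(\tau):=\operatorname{dist}(y,S(x+\tau d))$.

Suppose first that $w(z,d)=0$. Then $h(\tau_j)=O(\tau_j)$ by Lemma 3.4(ii). Choose $v\in Q(z,d)$ with $\|v\|\le\kappa$. By (3.8), $h(\tau_j)\le\kappa\tau_j+o(\tau_j)$, as required.

Suppose next that $w(z,d)>0$. By Lemma 3.4(i), there is $\mu$ with $h(\tau_j)\le\mu\sqrt{\tau_j}$ for large $j$. Take $\varepsilon$ from Lemma 3.5, with $\mu+2$ in place of $\mu$. Decrease it so that

$$\kappa\sqrt\varepsilon\le1,\qquad x+[0,\varepsilon]d\subset U,\qquad\mathbb B(y,(\mu+2)\sqrt\varepsilon)\subset V.$$

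Put $R(\tau):=(\mu+2)\sqrt\tau$. For large $j$ and $\tau\in[\tau_j,\varepsilon]$, we have

$$h(\tau_j)+\kappa(\tau-\tau_j)\le(\mu+1)\sqrt\tau<R(\tau).$$

If $x+\tau d$ is regular and $y'\in S(x+\tau d)$ satisfies $\|y'-y\|<R(\tau)$, then $(x+\tau d,y')$ has fewer active constraints than $z$ by Lemma 3.5. So it satisfies (3.10). Lemma 3.6 now yields $h(\tau)\le h(\tau_j)+\kappa(\tau-\tau_j)$ on $[\tau_j,\varepsilon]$. Letting $j\to\infty$, we get $h(\tau)\le\kappa\tau$ on $(0,\varepsilon]$. This proves (3.10).

**Step 3: arbitrary segments.** Choose $r>0$ with $\mathbb B(\bar y,2r)\subset V$, and an open ball $U'\subset U$ centered at $\bar x$ with $\kappa\operatorname{diam}U'<r$. Let $x\ne x'$ lie in $U'$, and let $y\in S(x)\cap\mathbb B(\bar y,r)$.

Since $E$ is thin, there are $e_k\to0$ such that the line through $x+e_k$ and $x'+e_k$ meets $E$ in a countable set. By (H2), $\operatorname{dist}(y,S(x+e_k))\to0$. For large $k$, Steps 1 and 2 allow us to apply Lemma 3.6 with $R\equiv r$. This gives

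$$\operatorname{dist}(y,S(x'+e_k))\le\operatorname{dist}(y,S(x+e_k))+\kappa\|x-x'\|.$$

The corresponding nearest points lie in $\mathbb B(y,r)\subset V$. Since $\Gamma$ is relatively closed, letting $k\to\infty$ gives (2.1). $\square$

## 4. Sensitivity analysis of two-level value functions

### 4.1. Necessary and sufficient conditions

For $i=1,2$, put

$$\bar\sigma_i:=\limsup_{z\to\bar z,\ z\in\operatorname{gph}S,\ x\notin E}\sigma_i(z).$$

The following theorem is our main result.

THEOREM 4.1 (Lipschitz criterion and exact modulus). *Under* (H1)–(H3), *the following are equivalent.*

(a) *$\varphi_o$ is Lipschitzian around $\bar x$ for every $F\in C^1$ such that $\bar y\in S_o(\bar x)$ and $S_o$ is inner semicontinuous at $\bar z$.*

(b) *$S$ is Lipschitz-like around $\bar z$.*

(c) *$\bar\sigma_2<\infty$.*

*In this case $\operatorname{lip}S(\bar z)=\bar\sigma_2$, and for every $F$ as in* (a),

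$$\operatorname{lip}\varphi_o(\bar x)\le\|\nabla_xF(\bar z)\|+\bar\sigma_2\|\nabla_yF(\bar z)\|.\tag{4.1}$$

*Proof.* (b)$\Leftrightarrow$(c). If (2.1) holds with constant $\kappa$, then Lemma 3.2(ii) gives $\sigma_2(z)\le\kappa$ for all $z\in\operatorname{gph}S$ near $\bar z$. Hence $\bar\sigma_2\le\operatorname{lip}S(\bar z)$. Conversely, if $\kappa>\bar\sigma_2$, then Theorem 3.7 applies after shrinking $U$ and $V$, because $\sigma_1\le\sigma_2$. Hence $\operatorname{lip}S(\bar z)\le\bar\sigma_2$.

(b)$\Rightarrow$(a). Let $\kappa>\bar\sigma_2$. For $x,x'$ near $\bar x$, choose $y\in S_o(x)$ with $y\to\bar y$ as $x\to\bar x$. Then choose $y'\in S(x')$ with $\|y'-y\|\le\kappa\|x'-x\|$. As $x,x'\to\bar x$,

$$\varphi_o(x')-\varphi_o(x)\le F(x',y')-F(x,y)\le\big(\|\nabla_xF(\bar z)\|+\kappa\|\nabla_yF(\bar z)\|+o(1)\big)\|x'-x\|.$$

Exchanging $x$ and $x'$ proves (a) and (4.1).

(a)$\Rightarrow$(c). Suppose that $\bar\sigma_2=\infty$. There are points $z_k\to\bar z$ in $\Gamma$ and unit vectors $d_k$ such that

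$$\operatorname{dist}(0,Q(z_k,d_k))>k^2,\qquad0<\|x_{k+1}-\bar x\|<\tfrac14\|x_k-\bar x\|.$$

By Lemma 3.2(ii), we can choose $\tau_k>0$ so small that $x_k':=x_k+\tau_kd_k$ and $r_k:=k^2\tau_k$ satisfy

$$\operatorname{dist}(y_k,S(x_k'))>r_k,\qquad r_k<\tfrac14\|x_k-\bar x\|.$$

The balls $\mathbb B(x_k,r_k)$ are pairwise disjoint and do not contain $\bar x$. Take a $C^1$ function $\chi:\mathbb R^{n+m}\to[0,1]$ with $\chi(0)=1$ and support in the open unit ball. Set

$$F(z):=-\sum_{k\ge1}\frac{r_k}{k}\,\chi\Big(\frac{z-z_k}{r_k}\Big).$$

The terms have disjoint supports, and their $C^1$ norms tend to zero. Hence $F\in C^1$.

For $x$ near $\bar x$, the set $S(x)$ is nonempty and closed, and $F(x,\cdot)\le0$ has compact support. Thus $S_o(x)\ne\emptyset$. If $\varphi_o(x)=0$, then $S_o(x)=S(x)$; this covers $x=\bar x$. Otherwise $x\in\mathbb B(x_k,r_k)$ and $S_o(x)\subset\mathbb B(y_k,r_k)$ for some $k$, and $k\to\infty$ as $x\to\bar x$. Therefore $S_o$ is inner semicontinuous at $\bar z$.

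However, for large $k$ we have $\varphi_o(x_k)=-r_k/k$ and $\varphi_o(x_k')=0$. So $\varphi_o(x_k')-\varphi_o(x_k)=k\|x_k'-x_k\|$, which contradicts (a). $\square$

Under uniform growth, second derivatives disappear from the criterion.

THEOREM 4.2 (first-order criterion). *Assume* (H1) *and* (H4), *and let $E\ni\bar x$ be any thin set. Then* (a), (b) *and* (c) *are equivalent to the following condition.*

(d) *There is $\kappa$ such that (3.3) holds at all $z\in\operatorname{gph}S$ near $\bar z$ with $x\notin E$; equivalently, $\bar\sigma_1<\infty$.*

*In this case*

$$\bar\sigma_1\le\operatorname{lip}S(\bar z)\le(1+\bar\sigma_1)(2+B/c).$$

*Moreover, for all $z\in\operatorname{gph}S$ near $\bar z$ and all $d$,*

$$v\in Q(z,d)\iff\operatorname{dist}(y+\tau v,S(x+\tau d))=o(\tau)\ \text{ as }\tau\downarrow0.\tag{4.2}$$

*Proof.* By Lemma 2.1(iv), Theorem 4.1 applies. The two forms of (d) agree by Lemma 3.1, and $\bar\sigma_1\le\bar\sigma_2$ shows that (c) implies (d).

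Conversely, let $\kappa_1>\bar\sigma_1$ and $\kappa:=(1+\kappa_1)(2+B/c)$. Shrink $U$ and $V$ so that $\sigma_1(z)\le\kappa_1$ for all $z\in\Gamma$ with $x\notin E$. If $\|d\|=1$ and $w(z,d)=0$ at such a point, then Lemma 3.4(ii) and (iii) give $\operatorname{dist}(0,Q(z,d))\le\kappa$. Theorem 3.7 yields $\operatorname{lip}S(\bar z)\le\kappa$.

Finally, under (b), Lemma 3.4(iii) applies to every sequence $\tau_j\downarrow0$. Together with Lemma 3.2(ii), it gives (4.2). $\square$

Condition (d) says that an approximate multiplier must give, with a comparable error, an approximate marginal cost $\nabla_xL$. Recall that CRCQ holds at $\bar z$ if $\nabla_yg_J$ has constant rank near $\bar z$ for every $J\subset I(\bar z)$.

COROLLARY 4.3 (three classes of lower-level problems). *Assume* (H1).

(i) *Let $f$ be a possibly nonconvex polynomial of degree at most two in $y$, and let $g$ be affine in $y$, with $C^2$ coefficients depending on $x$. Then $S$ is Lipschitz-like around $\bar z$ if and only if* (H2) *holds and $\bar\sigma_2<\infty$. Here $E\ni\bar x$ may be any thin set.*

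(ii) *If* (H4) *holds and $g$ does not depend on $x$, then* (a)–(d) *hold.*

(iii) *If* (H4) *and CRCQ hold, then* (a)–(d) *hold.*

*Proof.* (i) Either condition implies (H2). Luo and Sturm [19] proved that a system of linear inequalities and one quadratic equation admits an error bound of order $1/2$ on bounded sets. For each $x$ near $\bar x$, apply this to the system $y\in K(x)$, $f(x,y)=\varphi(x)$. We obtain (H3), so Theorem 4.1 applies.

(ii) Here $0\in\Sigma(z,d)$ for all $d$, so $\sigma_1=0$.

(iii) Fix $u\in\Lambda(z,d)$. The set $\Sigma(z,d)$ is obtained from the constraints of (3.1) by imposing equality for $i\in\operatorname{supp}u$. Its element $v$ of least norm lies in the span of the vectors $\nabla_yg_i(z)$ whose constraints are tight at $v$. Choose a basis among these vectors, indexed by $J$. Then $v=-\nabla_yg_J(z)^\dagger\nabla_xg_J(z)d$, with $v=0$ if $J=\emptyset$. By CRCQ, $\nabla_yg_J(\bar z)$ has full row rank. There are finitely many such $J$, so the pseudoinverses are uniformly bounded near $\bar z$. Hence $\bar\sigma_1<\infty$. $\square$

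REMARK 4.4. Suppose that $S$ is locally bounded and has closed graph near $\bar x$. If (H1)–(H3) and (c) hold at every point of $\{\bar x\}\times S(\bar x)$, then a compactness argument makes $S$ Lipschitzian in the Hausdorff distance; see [21, Theorem 1.42]. In that case $\varphi_o$ and the pessimistic value function are Lipschitzian around $\bar x$ for every $F\in C^1$, with no assumption on $S_o$.

### 4.2. Comparison with the earlier conditions

We recall the two sets of hypotheses in [8]. Both include (H1).

The *value function conditions* of [8, Theorems 5.7 and 5.9(i)] include inner semicontinuity of $S$ at $\bar z$ and the calmness estimate

$$\operatorname{dist}(z,\operatorname{gph}S)\le C_1\big(f(z)-\varphi(x)\big)\quad\text{for feasible }z\text{ near }\bar z.\tag{4.3}$$

They also require that $\lambda x^*+\lambda\nabla_xf(\bar z)+\nabla_xg(\bar z)^\top\beta=0$ whenever $x^*\in\partial(-\varphi)(\bar x)$, $(\lambda,\beta)\ge0$, $\operatorname{supp}\beta\subset I(\bar z)$ and $\lambda\nabla_yf(\bar z)+\nabla_yg(\bar z)^\top\beta=0$. Under these conditions, $S$ is Lipschitz-like around $\bar z$ by [8, Theorem 5.7].

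The *KKT conditions* of [8, Theorem 5.2] concern a convex lower level, meaning that $f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex, and a multiplier $\bar u\in\Lambda(\bar z)$. They require that all pairs of M-type at $(\bar z,\bar u)$ satisfy

$$\nabla g(\bar z)^\top\beta+\nabla\mathcal L(\bar z,\bar u)^\top\gamma=0\implies(\beta,\gamma)=0,\tag{4.4}$$

$$\nabla_yg(\bar z)^\top\beta+\nabla_y\mathcal L(\bar z,\bar u)^\top\gamma=0\implies\nabla_xg(\bar z)^\top\beta+\nabla_x\mathcal L(\bar z,\bar u)^\top\gamma=0.\tag{4.5}$$

Put $S^h(x):=\{(y,u)\mid y\in K(x),\ u\in\Lambda(x,y)\}$. In [8], condition (4.4) may be replaced by the weaker *calmness of the KKT system*: a triple near $(\bar z,\bar u)$ that satisfies this system up to a perturbation of size $\varepsilon$ lies within $O(\varepsilon)$ of $\operatorname{gph}S^h$. In either version, $S^h$ is Lipschitz-like around $(\bar z,\bar u)$ by [8, Theorem 3.1 and Remark 3.3].

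PROPOSITION 4.5 (the earlier conditions are special cases).

(i) *The value function conditions imply* (H4) *and* (d). *They also force $\nabla_xL(\bar z,\Lambda(\bar z))$ to be a singleton.*

(ii) *The KKT conditions, in either version, imply* (H4) *and* (d). *Conditions (4.4) and (4.5) together also force $S(\bar x)=\{\bar y\}$ and linear independence of $\nabla_yg_i(\bar z)$, $i\in I(\bar z)$.*

*Proof.* (i) Combining (4.3) and (2.1) gives $\operatorname{dist}(y,S(x))\le C_2(f(z)-\varphi(x))$ for feasible $z$ near $\bar z$. This implies (H4), and (d) follows from Theorem 4.2. For the last claim, fix $x^*\in\partial(-\varphi)(\bar x)$ and take $\lambda=1$. Then $\nabla_xL(\bar z,\beta)=-x^*$ for all $\beta\in\Lambda(\bar z)$.

(ii) For $x$ near $\bar x$, choose $(y_x,u_x)\in S^h(x)$ tending to $(\bar y,\bar u)$ as $x\to\bar x$. In a convex problem all solutions have the same multipliers, so $S^h(x)=S(x)\times\Lambda(x,y_x)$. Hence $S$ is Lipschitz-like around $\bar z$.

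Let $z=(x,y)$ be feasible and near $\bar z$, and put $e:=f(z)-\varphi(x)$. We use one step of the proximal method of multipliers [26]. Let $(y^+,u^+)$ be the saddle point on $\mathbb R^m\times\mathbb R^p_+$ of

$$(y',u')\mapsto L(x,y',u')+\tfrac12\|y'-y\|^2-\tfrac12\|u'-u_x\|^2.$$

Strong convexity in $y'$ and strong concavity in $u'$ give

$$\|y^+-y\|^2+\|u^+-u_x\|^2\le L(x,y,u^+)-L(x,y^+,u_x)\le e.$$

The saddle point conditions read

$$\mathcal L(x,y^+,u^+)+y^+-y=0,\qquad0\le u^+\perp\big(-g(x,y^+)+u^+-u_x\big)\ge0.$$

By calmness, $(x,y^+,u^+)$ lies within $O(\sqrt e)$ of $\operatorname{gph}S^h$. The Lipschitz-like property of $S$ then yields $\operatorname{dist}(y,S(x))=O(\sqrt e)$, uniformly in $z$. This is (H4), and (d) follows from Theorem 4.2.

Under (4.4) and (4.5), the only pair of M-type satisfying the premise of (4.5) is zero. Every pair $(\beta,0)$ with $\operatorname{supp}\beta\subset I(\bar z)$ is of M-type, which gives linear independence. If $y\in S(\bar x)$, then $g_\nu(\bar x,\cdot)$ and $\mathcal L(\bar x,\cdot,\bar u)$ vanish on the segment $[\bar y,y]$. Thus $(0,y-\bar y)$ is such a pair, and $y=\bar y$. $\square$

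EXAMPLE 4.6 (nonunique solutions and multipliers). Let $n=1$, $m=3$, $\bar z=0$, and

$$f=y_1+(y_2+y_3-\sin x)^2,\qquad g=(x-y_1,\,-x-y_1).$$

Then $S(x)=\{y\mid y_1=|x|,\ y_2+y_3=\sin x\}$. Hypotheses (H1), (H4) and CRCQ hold, so (a)–(d) hold. The estimate (4.3) fails because the growth is only quadratic. Condition (4.5) fails at every multiplier, as $\beta=(1,-1)$ and $\gamma=0$ show.

EXAMPLE 4.7 (failure of constant rank). This example is in the spirit of [25]. Let $n=m=2$, $\bar z=0$, and

$$f=\tfrac12y_1^2+y_2,\qquad g=\big(-y_2,\ b(x)-\alpha(x)y_1-y_2\big),$$

where $\alpha$ and $b$ are smooth and vanish at $0$. Eliminating $y_2$ leaves the strongly convex function $\frac12y_1^2+\max\{0,b-\alpha y_1\}$. Hence (H1) and (H4) hold.

The quantity $\sigma_1$ is bounded where only one constraint is active. Both constraints are active at the solution only if $0\le b\le\alpha^2$. If $0<b<\alpha^2$, then $y_1=b/\alpha$ and both multipliers are positive. In that case $\Sigma(z,d)$ is the single point $((\nabla b-y_1\nabla\alpha)d/\alpha,\,0)$, so

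$$\sigma_1(z)=\|\nabla b(x)\|/|\alpha(x)|+O(1).$$

Take $\alpha=x_1$, $b=x_2^k$ with an integer $k\ge1$, and $E=\{x\mid x_1x_2(x_1^2-x_2^k)=0\}$. CRCQ fails for every $k$. Theorem 4.2 shows that (a) and (b) hold exactly when $k\ge2$.

Next let $\psi:=\exp(-1/x_1^2)$, extended by zero. For $\alpha=\psi^2$ and $b=\psi x_2$, the quantity $\sigma_1$ is unbounded on the open set $0<x_2<\psi^3$, so (a) and (b) fail. For $\alpha=b=0$ they hold. The two problems have the same Taylor series at $\bar z$. Thus no condition on derivatives at $\bar z$ alone, of any order, can replace (c) or (d).

REMARK 4.8 (role of the hypotheses). In the following examples $n=m=1$, $\bar z=0$ and $E=\{0\}$. In none of them is $S$ Lipschitz-like.

- For $f=(y^3-x)^4$ without constraints, (H2) holds and $\bar\sigma_2=0$. So (H3) cannot be omitted from Theorem 4.1.
- For $f=x^2y$ on $[0,1]$, the map $S$ is inner semicontinuous at $\bar z$, (H3) holds, and $\bar\sigma_2=0$. So (H2) is needed at the neighboring points.
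- For $f=y^4/4-xy$ without constraints, (H2) and (H3) hold and $\bar\sigma_1=0$. So the first-order criterion needs uniform growth.

### 4.3. Subdifferential estimates via M-type multipliers

In this subsection the lower level is convex, and (H1), (H4) and CRCQ hold at $\bar z$. By Corollary 4.3(iii), we may assume that (3.8) and (4.2) hold throughout $\Gamma$. We shrink $U$ and $V$ so that the constant rank condition holds on $U\times V$ and $I(z)\subset I(\bar z)$ there. For $u\in\Lambda(z)$, let $M(z,u)$ be the set of $x^*\in\mathbb R^n$ such that

$$(x^*,0)=\nabla F(z)+\nabla g(z)^\top\beta+\nabla\mathcal L(z,u)^\top\gamma\tag{4.6}$$

for some pair $(\beta,\gamma)$ of M-type at $(z,u)$. This is the upper bound used in [8, Theorem 5.2].

LEMMA 4.9 (M-type pairs at every multiplier). *Let $z\in\Gamma$, and let $T\subset\mathbb R^n$ be a polyhedral convex cone with polar $T^\circ$. Suppose that*

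$$\nabla F(z)(d,v)\ge\langle x^*,d\rangle\quad\text{for all }d\in T\text{ and }v\in Q(z,d).$$

*Then $x^*\in M(z,u)+T^\circ$ for every $u\in\Lambda(z)$, and one can take $\|\gamma\|\le\|\nabla_yF(z)\|/c$.*

*Proof.* Define

$$P_i:=\begin{cases}\{0\}\times\mathbb R,&i\in\nu,\\ \mathbb R\times\{0\},&i\in\eta,\\ \{(s,t)\ge0\mid st=0\},&i\in\theta.\end{cases}$$

Let $\Omega$ be the set of $(d,v,\omega)$ with $d\in T$ and $(-\nabla g_i(z)(d,v),\omega_i)\in P_i$ for all $i$. Put

$$r(d,v,\omega):=\nabla\mathcal L(z,u)(d,v)+\nabla_yg(z)^\top\omega.$$

We first prove that

$$\operatorname{dist}(v,Q(z,d))\le\|r(d,v,\omega)\|/c\quad\text{on }\Omega.\tag{4.7}$$

Fix $(d,v,\omega)\in\Omega$. By complementary slackness, $v\in\Sigma(z,d)$ and $u\in\Lambda(z,d)$. Put $q_u(v'):=\nabla^2L(z,u)[(d,v')]^2$. We claim that $q(z,d,\cdot)-q_u$ is constant on $\Sigma(z,d)$.

To see this, take $u'\in\Lambda(z,d)$ and $J:=\operatorname{supp}u\cup\operatorname{supp}u'$. By CRCQ, the vector $\lambda:=(u'-u)_J$ extends to a $C^1$ map $\lambda(\cdot)$ with $\nabla_yg_J(\cdot)^\top\lambda(\cdot)=0$ near $z$. Differentiating this identity shows that

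$$\sum_{i\in J}\lambda_i\nabla^2g_i(z)[\xi,(0,e)]=0\quad\text{for all }\xi\in\mathbb R^{n+m}\text{ and }e\in\ker\nabla_yg_J(z).$$

For $v',v''\in\Sigma(z,d)$, take $e=v'-v''$ and $\xi=(2d,v'+v'')$. We find that $q_{u'}-q_u$ has the same value at $v'$ and $v''$, which proves the claim.

Now let $v^*$ be a point of $Q(z,d)$ nearest to $v$. By (3.8) and the convexity of $q_u$,

$$c\|v-v^*\|^2\le\tfrac12\big(q_u(v)-q_u(v^*)\big)\le\langle\nabla\mathcal L(z,u)(d,v),v-v^*\rangle=\langle r,v-v^*\rangle+\sum_i\omega_i\nabla g_i(z)(d,v^*).$$

Each term of the last sum is nonpositive, and (4.7) follows.

By (4.7) and the hypothesis, the origin minimizes the convex function

$$\nabla F(z)(d,v)-\langle x^*,d\rangle+c^{-1}\|\nabla_yF(z)\|\,\|r(d,v,\omega)\|$$

over $\Omega$. Hence one of its subgradients at the origin lies in $-N_\Omega(0)$ [21, Proposition 5.3].

The set $\Omega$ is the preimage of $T\times\prod_iP_i$, a finite union of polyhedra, under a linear map. This constraint system is calm [24]. Therefore each element of $N_\Omega(0)$ is the image under the adjoint map of a normal to $T\times\prod_iP_i$ at the origin [15, Theorem 4.1]. We obtain $\gamma$ with $\|\gamma\|\le\|\nabla_yF(z)\|/c$, a vector $t^*\in T^\circ$, and normals $(-\beta_i,-\zeta_i)\in N_{P_i}(0)$ such that

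$$\nabla F(z)+(t^*-x^*,0)+\nabla\mathcal L(z,u)^\top\gamma+\nabla g(z)^\top\beta=0,\qquad\zeta=\nabla_yg(z)\gamma.$$

For $i\in\nu$ we have $\zeta_i=0$, and for $i\in\eta$ we have $\beta_i=0$. For $i\in\theta$, the cone $N_{P_i}(0)$ consists of the pairs with two negative entries or with zero product. This is (2.3). $\square$

THEOREM 4.10 (M-type sensitivity analysis). *Let the lower level be convex, and assume* (H1), (H4) *and CRCQ.*

(i) *For every $z\in\Gamma$ with $y\in S_o(x)$, we have $\widehat\partial\varphi_o(x)\subset\bigcap_{u\in\Lambda(z)}M(z,u)$.*

(ii) *Let $\bar y\in S_o(\bar x)$, and let $S_o$ be inner semicontinuous at $\bar z$. Then $\varphi_o$ is Lipschitzian around $\bar x$. If the full Jacobians $\nabla g_J$, $J\subset I(\bar z)$, also have constant rank near $\bar z$, then*

$$\partial\varphi_o(\bar x)\subset\bigcup_{u\in\Lambda(\bar z)}M(\bar z,u).$$

*The union can be replaced by $M(\bar z,\bar u)$ if the map $x\rightrightarrows\{(y,u)\in S^h(x)\mid y\in S_o(x)\}$ is inner semicontinuous at $(\bar z,\bar u)$.*

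*Proof.* (i) Let $x^*\in\widehat\partial\varphi_o(x)$ and $v\in Q(z,d)$. By (4.2), there are points $y_\tau=y+\tau v+o(\tau)$ in $S(x+\tau d)$. Then

$$F(x+\tau d,y_\tau)\ge\varphi_o(x+\tau d)\ge F(z)+\tau\langle x^*,d\rangle+o(\tau).$$

Thus Lemma 4.9 applies with $T=\mathbb R^n$.

(ii) Lipschitz continuity follows from Corollary 4.3(iii). Let $x_k\to\bar x$ and $x_k^*\in\widehat\partial\varphi_o(x_k)$ with $x_k^*\to x^*$. Choose $y_k\in S_o(x_k)$ with $y_k\to\bar y$, and choose $u_k\in\Lambda(z_k)$. Along a subsequence, $u_k\to u\in\Lambda(\bar z)$. Under the last assumption of the theorem we can arrange that $u=\bar u$.

By the proof of (i), equation (4.6) holds for $x_k^*$ at $(z_k,u_k)$ with pairs $(\beta_k,\gamma_k)$ of M-type and bounded $\gamma_k$. Hence $\nabla g(z_k)^\top\beta_k$ is bounded. By Carathéodory's theorem, we may replace $\beta_k$ so that this vector is unchanged, each component keeps its sign or becomes zero, and the gradients $\nabla g_i(z_k)$, $i\in\operatorname{supp}\beta_k$, are linearly independent. This replacement preserves (2.3).

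Along a subsequence the support is fixed. By the constant rank assumption, the corresponding gradients are independent at $\bar z$, so $\beta_k$ is bounded. Pass to a limit $(\beta,\gamma)$. Indices inactive at $\bar z$ are eventually inactive at $z_k$, and $u_i>0$ implies $u_{k,i}>0$ eventually. For every $i$, the pair $(\beta_{k,i},\nabla_yg_i(z_k)\gamma_k)$ lies in the closed set $\mathbb R_+^2\cup\{(s,t)\mid st=0\}$. Hence $(\beta,\gamma)$ is of M-type at $(\bar z,u)$, and $x^*\in M(\bar z,u)$. $\square$

Linear independence of the active $y$-gradients implies both constant rank conditions. By Proposition 4.5(ii), Theorem 4.10 therefore contains the Lipschitzian case of [8, Theorem 5.2], where (4.4) and (4.5) are imposed. It also applies to the lower-level problem of Example 4.6.

## 5. Applications to necessary optimality in the original optimistic model

A point $\bar x\in X$ is *upper-level regular* if MFCQ holds there for the system $G(x)\le0$. In that case the tangent cone to $X$ at $\bar x$ and its polar are

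$$T=\{d\mid\nabla G_i(\bar x)d\le0\text{ whenever }G_i(\bar x)=0\},\qquad T^\circ=\{\nabla G(\bar x)^\top\alpha\mid\alpha\ge0,\ \alpha^\top G(\bar x)=0\}.$$

THEOREM 5.1 (necessary optimality conditions for $(\mathrm P_o)$). *Let $\bar x$ be an upper-level regular local solution of $(\mathrm P_o)$, and let $\bar y\in S_o(\bar x)$. Assume* (H1) *and* (H4) *at $\bar z$.*

(i) *If* (d) *holds, then $\nabla F(\bar z)(d,v)\ge0$ for all $d\in T$ and $v\in Q(\bar z,d)$.*

(ii) *If the lower level is convex and CRCQ holds at $\bar z$, then for every $\bar u\in\Lambda(\bar z)$ there are $\alpha\ge0$ with $\alpha^\top G(\bar x)=0$ and a pair $(\beta,\gamma)$ of M-type at $(\bar z,\bar u)$ such that*

$$\nabla_xF(\bar z)+\nabla G(\bar x)^\top\alpha+\nabla_xg(\bar z)^\top\beta+\nabla_x\mathcal L(\bar z,\bar u)^\top\gamma=0,$$

$$\nabla_yF(\bar z)+\nabla_yg(\bar z)^\top\beta+\nabla_y\mathcal L(\bar z,\bar u)^\top\gamma=0.$$

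*Proof.* (i) Let $d\in T$ and $v\in Q(\bar z,d)$. There are $\tau_j\downarrow0$ and points $x_j=\bar x+\tau_jd+o(\tau_j)$ in $X$. By (4.2) and (2.1), there are $y_j\in S(x_j)$ with $y_j=\bar y+\tau_jv+o(\tau_j)$. For large $j$, local optimality gives

$$F(x_j,y_j)\ge\varphi_o(x_j)\ge\varphi_o(\bar x)=F(\bar z).$$

Subtract $F(\bar z)$, divide by $\tau_j$, and let $j\to\infty$.

(ii) Condition (d) holds by Corollary 4.3(iii). Apply part (i), and then Lemma 4.9 with $x^*=0$. $\square$

If the assumptions of (ii) hold at every $\bar y\in S_o(\bar x)$, then $\bar x$ is M-stationary in the strong sense of [8, Definition 6.1], that is, for all optimal selections and all their multipliers. By Proposition 4.5(ii), this contains [8, Theorem 6.4]. It needs neither uniqueness nor inner semicontinuity of $S_o$. For locally unique, strongly stable lower-level solutions, related multiplier-wise conditions under CRCQ go back to Luo, Pang and Ralph [18].
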